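# Combined Girsanov drifts and the limit of variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Adaptive importance sampling for a Gaussian payoff reaches the variance of the best single drift. We ask how much lower one can go by evaluating several drifts on the same path and combining the results linearly, with drifts and weights that do not depend on that path. For a nonnegative payoff with a moment of order $p>2$, in any dimension, we give an exact formula for the infimum of the variance per path. It involves only the price $V$ and the complex zeros of the price as a function of a shift of the Gaussian vector. The infimum vanishes only when the payoff is the exponential of a quadratic polynomial. For out-of-the-money options with a smooth exercise boundary, it is at least $V^{4+o(1)}$ in the small noise limit, and half-spaces attain this exponent. For a digital strangle far out of the money, the best gain in variance over crude Monte Carlo tends to $4/\pi$.

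## 1 Introduction

A change of drift is a standard way to reduce the variance of a Monte Carlo price [5]. Arouna [1] showed that the drift can be learned during the simulation by a truncated Robbins-Monro algorithm. His estimator satisfies a central limit theorem whose variance $\sigma_1^2$ is that of the best fixed drift. The same variance has since been reached by other algorithms and under weaker hypotheses [9, 10, 11]. Remark 4.2 of [1] presents it as the limit of the method.

However, the algorithm of [1] computes two unbiased estimators on each path. One uses the current drift. The other is the unshifted payoff, which serves only to update the drift. The conclusion of [1] also suggests running several step sequences on the same paths, which produces further estimators. A linear combination of these correlated estimators may be better than each of them. We determine the infimum $\sigma_\infty^2$ of the variance over all such combinations, with any number of drifts.

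The answer is governed by the function $F(w)=\mathbb E[G(Z+w)]$, where $G$ is the payoff. This function extends to $\mathbb C^m$. Each of its complex zeros gives a component of the error that no combination can remove. We prove that these components, taken in a suitable limit, account for the whole of $\sigma_\infty^2$. For a rare event described by a half-space, crude Monte Carlo has a variance of order $V$, one drift gives $V^{2+o(1)}$, and all drifts together give $V^{4+o(1)}$. For a rare event with two most likely points, every combination has an exponentially large relative variance.

Linear combinations of importance sampling estimators are classical, including negative weights for correlated samples; see [12, Section 5.5]. Failures of a single change of measure were exhibited by Glasserman and Wang [6]. We know of no earlier study of the infimum over all combinations of drifts.

Our formula rests on a variant of a problem of Newman and Shapiro [13]: can every entire multiple of a function in the Fock space be approximated by its polynomial multiples? They obtained a positive answer for exponential polynomials and for functions without zeros. Belov and Borichev [3] showed that the answer is negative in general, and positive in one variable for functions of small type. Hou and Zhao [8] extended the positive answer in one variable to every type below the critical one. We need a result in several variables, and we prove one for multiples which are themselves of subcritical type. Its proof adapts the $\bar\partial$ method of Taylor [15].

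Section 2 defines the estimators. Section 3 moves the problem to the Fock space and proves the approximation theorem. Section 4 contains the main results, and Section 5 applies them to options out of the money. The estimate of Hörmander that we use is stated in the appendix.

## 2 Mathematical Context

### 2.1 Financial background

After discretization in time, the price of an option takes the form
$$V=\mathbb E[G(Z)],\qquad Z\sim\mathcal N(0,I_m).$$
We assume throughout that

**(H)** $\quad G\ge0$, $\ V>0$, and $\|G\|_p=\mathbb E[G(Z)^p]^{1/p}<\infty$ for some $p\in(2,\infty)$.

This is the integrability required in Proposition 2.1 of [1].

We write $\varphi$ for the standard normal density. For $w,z\in\mathbb C^m$ we set $w\cdot z=\sum w_jz_j$, without conjugation, and $|w|$ is the Euclidean norm. Define the entire functions
$$M(w)=\mathbb E[G(Z)e^{w\cdot Z}],\qquad F(w)=e^{-w\cdot w/2}M(w).\tag{1}$$
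For real $w$ we have $F(w)=\mathbb E[G(Z+w)]$, and we call $F$ the *price function*. The letter $C$ denotes constants which may change from line to line.

### 2.2 Importance sampling with several drifts

For $\mu\in\mathbb R^m$ let
$$g(\mu,z)=G(z+\mu)e^{-\mu\cdot z-|\mu|^2/2}.$$
Then $\mathbb E[g(\mu,Z)]=V$. Put $\tau=\frac{p-2}{2(p-1)}$. By Hölder's inequality,
$$\mathbb E[g(\mu,Z)^2]=\mathbb E\big[G(Z)^2e^{-\mu\cdot Z+|\mu|^2/2}\big]\le\|G\|_p^2\,e^{|\mu|^2/(2\tau)}.\tag{2}$$

A *combination* is a finite sum
$$u(z)=\sum_ja_j\,g(\mu_j,z),\qquad a_j\in\mathbb R,\quad\sum_ja_j=1.$$
Every combination is unbiased. We set
$$\sigma_1^2=\min_\mu\operatorname{Var}g(\mu,Z),\qquad\sigma_\infty^2=\inf\{\operatorname{Var}u(Z):u\text{ is a combination}\}.$$
Learning the combination from earlier paths cannot go below $\sigma_\infty^2$.

**Proposition 2.1.** *Let $(Z_n)$ be standard Gaussian vectors adapted to a filtration $(\mathcal G_n)$, with $Z_n$ independent of $\mathcal G_{n-1}$. Let $u_n$ be a combination whose number of terms, drifts and weights are $\mathcal G_{n-1}$-measurable. Then for every $N$,*
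$$\mathbb E\Big[\Big(\frac1N\sum_{n=1}^Nu_n(Z_n)-V\Big)^2\Big]\ge\frac{\sigma_\infty^2}N.$$

**Proof** Let $S_N=\sum_{n\le N}(u_n(Z_n)-V)$. Given $\mathcal G_{N-1}$, the last term is centred, with a finite variance which is at least $\sigma_\infty^2$. Hence $\mathbb E[S_N^2\mid\mathcal G_{N-1}]\ge S_{N-1}^2+\sigma_\infty^2$. Take expectations and iterate. □

## 3 Approximation in the Fock space

### 3.1 General framework

The Fock space $\mathcal F$ consists of the entire functions $f(w)=\sum_\alpha f_\alpha w^\alpha$ on $\mathbb C^m$ such that
$$\|f\|^2=\pi^{-m}\int|f(w)|^2e^{-|w|^2}\,dw=\sum_\alpha\alpha!\,|f_\alpha|^2<\infty,$$
where $dw$ is Lebesgue measure. We use the same integral norm for functions which are not holomorphic.

We recall the following facts from [2]. The Bargmann transform
$$Bu(w)=\mathbb E\big[u(Z)e^{w\cdot Z-w\cdot w/2}\big]$$
is unitary from the complex space $L^2(\varphi)$ onto $\mathcal F$, and $B1=1$. For $f\in\mathcal F$,
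$$f(0)=\langle f,1\rangle,\qquad|f(w)|\le\|f\|e^{|w|^2/2}.\tag{3}$$
A bounded sequence of $\mathcal F$ which converges pointwise converges weakly.

Let $\mathcal L$ be a linear subspace of $\mathcal F$, and let $\Pi$ be the orthogonal projection on its closure. By (3) and the Cauchy-Schwarz inequality,
$$\inf\{\|f\|^2:f\in\mathcal L,\ f(0)=1\}=\|\Pi1\|^{-2}.\tag{4}$$

We call an entire function $f$ *subcritical* if $|f(w)|\le Ce^{\theta|w|^2/2}$ for some $\theta<1$. By (3), this holds if and only if $f(\cdot/t)\in\mathcal F$ for some $t<1$. We call $f$ a *multiple* of $F$ if $f/F$ is entire.

### 3.2 Application to variance reduction

Since $\varphi(z)e^{-\mu\cdot z-|\mu|^2/2}=\varphi(z+\mu)$, a change of variable gives
$$Bg(\mu,\cdot)(w)=e^{-\mu\cdot w}F(w).\tag{5}$$
Let $\mathcal S$ be the closed linear span of these functions in $\mathcal F$, and let $\kappa=\operatorname{dist}(1,\mathcal S)^2$. Complex weights bring no gain, since taking their real parts does not increase the $L^2$ norm. Therefore (4) gives
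$$V^2+\sigma_\infty^2=\frac{V^2}{1-\kappa}.\tag{6}$$

The function $F$ need not be subcritical, so we introduce
$$D(w)=V^{-1}F(w)e^{\tau w\cdot w/2},\qquad\theta=\frac p{2(p-1)}<1,\qquad\Gamma=\frac{\|G\|_p}V\ge1.$$
Let $\mathcal E$ be the space of subcritical multiples of $F$.

**Lemma 1.**

*1) $D(0)=1$ and $|D(w)|\le\Gamma e^{\theta|w|^2/2}$.*

*2) $DP\in\mathcal S$ for every polynomial $P$.*

*3) $\mathcal S\subset\overline{\mathcal E}$.*

**Proof** Hölder's inequality in (1) gives
$$|F(x+iy)|\le\|G\|_p\exp\Big(\frac{|x|^2}{2(p-1)}+\frac{|y|^2}2\Big).\tag{7}$$
Since $1-\tau=\tau+\frac1{p-1}=\theta$, part 1) follows.

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I_m)$. By (2) and (5), the map $\mu\mapsto e^{-\mu\cdot w}F$ is weakly continuous, with norm at most $\|G\|_pe^{|\mu|^2/(4\tau)}$. The integral
$$\int e^{-\mu\cdot w}F(w)\,\big(P(\partial)\varphi_\tau\big)(\mu)\,d\mu$$
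therefore converges in $\mathcal F$ and belongs to $\mathcal S$. Integration by parts shows that it equals $VD(w)P(w)$. This proves 2).

For $0<s\le\tau$, let
$$f_s(w)=e^{-\mu\cdot w}F(w)e^{sw\cdot w/2}=\mathbb E\big[e^{-(\mu+\sqrt sZ)\cdot w}F(w)\big].$$
By (7), $f_s\in\mathcal E$. By (2),
$$\|f_s\|\le\|G\|_p\,\mathbb E\exp\big((|\mu|+\sqrt\tau|Z|)^2/(4\tau)\big)<\infty,$$
uniformly in $s$. Thus $f_s$ converges weakly to $e^{-\mu\cdot w}F$ as $s\to0$. A closed subspace is weakly closed, which proves 3). □

### 3.3 Approximation by cut-off

We now prove the reverse inclusion. Fix a smooth function $\chi:\mathbb C^m\to[0,1]$, equal to $1$ on the unit ball and with compact support in the open ball of radius $2$. Put $\chi_R=\chi(\cdot/R)$.

**Theorem 1.** *Let $D$ and $Q$ be entire functions on $\mathbb C^m$ with $D(0)=1$. If $D$ and $DQ$ are subcritical, then $DQ$ is a limit in $\mathcal F$ of polynomial multiples of $D$. In particular, under (H), $\mathcal S=\overline{\mathcal E}$.*

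**Proof** *Growth of $Q$.* Let $\phi=\log(1+|Q|^2)$, a smooth, nonnegative, plurisubharmonic function. Fix $w$, and denote by $[\,\cdot\,]$ the mean over the circle $\{2e^{i\vartheta}w\}$. Since $[\log|D|]\ge\log|D(0)|=0$, we have $[\log^-|D|]\le[\log^+|D|]$. The Poisson inequality then gives
$$\log^+|Q(w)|\le3[\log^+|Q|]\le3[\log^+|DQ|]+3[\log^+|D|].$$
Hence there is a constant $A$ such that
$$\phi(w)\le A(1+|w|^2).\tag{8}$$
By hypothesis, there is also $\eta>0$ such that
$$|D|^2e^{-|w|^2}\le Ce^{-\phi-\eta|w|^2}.\tag{9}$$

*A scale of spaces.* For $0\le s\le1$, let $Y_s$ be the space of entire functions $P$ with
$$\|P\|_s^2=\int|P|^2e^{-s\phi-\eta|w|^2/2}\,dw<\infty.$$
We have $Q\in Y_1$. By (9), multiplication by $D$ is continuous from each $Y_s$ to $\mathcal F$. Polynomials are dense in $Y_0$, which is a Fock space.

Fix an integer $n\ge2A/\eta$. It is enough to show that
$$DY_s\subset\overline{DY_{s-1/n}}\qquad\text{for }1/n\le s\le1,\tag{10}$$
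since $n$ applications of (10) lead from $Y_1$ to $Y_0$.

*Proof of (10).* Let $P\in Y_s$ and $R\ge1$. Choose a smooth, increasing, convex function $\lambda_R(x)\le e^x$ which equals $e^x$ for $x\le\log(4R^2)$ and is affine for large $x$. Set
$$\psi_R=\Big(s-\frac1n\Big)\phi+\frac\eta4|w|^2+\frac{3\eta}4\lambda_R(\log|w|^2).$$
This function is smooth, and its Levi form is at least $\eta/4$. It satisfies
$$\psi_R\le\phi+\eta|w|^2,\qquad\psi_R\le\Big(s-\frac1n\Big)\phi+\frac\eta2|w|^2+C_R.\tag{11}$$
For $|w|\le2R$, (8) and the choice of $n$ give
$$\psi_R=\Big(s-\frac1n\Big)\phi+\eta|w|^2\ge s\phi+\frac\eta2|w|^2-\frac\eta2.$$
By Theorem 6 of the appendix, there is $v_R$ with $\bar\partial v_R=P\,\bar\partial\chi_R$ and
$$\int|v_R|^2e^{-\psi_R}\,dw\le CR^{-2}\|P\|_s^2,$$
where $C$ does not depend on $R$.

The function $P_R=\chi_RP-v_R$ is entire. By the second inequality in (11), it belongs to $Y_{s-1/n}$. By the first one and (9), $\|Dv_R\|\to0$. Finally $\|(1-\chi_R)DP\|\to0$. Thus $DP_R\to DP$, which proves (10).

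The last assertion follows from Lemma 1, because $D$ and $F$ have the same multiples. □

## 4 The smallest variance

Let $\nu(w)$ be the order of vanishing of $F$ at $w$. For $0<t\le1$, let $\mathcal N_t$ be the closed span in $L^2(\varphi)$ of the functions
$$z\mapsto z^\alpha e^{t\,w\cdot z},\qquad F(w)=0,\quad|\alpha|<\nu(w).$$
Define
$$\delta(t)=\operatorname{dist}(1,\mathcal N_t),\qquad\rho=\inf\{|w|:F(w)=0\}\in(0,\infty].$$
These quantities depend only on the zeros of $F$ and their orders. The next two theorems are our main results.

**Theorem 2.** *Assume (H). The function $\delta$ is nondecreasing, and*
$$\sigma_\infty^2=V^2\Big(\lim_{t\uparrow1}\frac1{\delta(t)^2}-1\Big)\ \ge\ V^2\Big(\frac1{\delta(1)^2}-1\Big).$$
*If $m=1$, the inequality is an equality.*

**Theorem 3.** *Assume (H).*

*(1) $\sigma_\infty^2\ge V^2/(e^{\rho^2}-1)$.*

*(2) There are $c=c(p)>0$ and $C=C(p,m)$ such that $\sigma_\infty^2\le V^2e^{-c\rho^2}$ whenever $\rho^2\ge C\log(e\Gamma)$.*

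*(3) $\sigma_\infty^2=0$ if and only if $G=e^q$ almost everywhere, for a real polynomial $q$ of degree at most two.*

**Remark 4.1.** By (3), $\sigma_\infty^2>0$ for every option which expires worthless with positive probability. Proposition 2.1 then excludes any improvement of the mean square rate $1/N$, however many drifts are used on each path.

**Remark 4.2.** The value $\sigma_\infty^2$ can be approached without knowing $F$. Enumerate $\mathbb Q^m$ as $\mu_1,\mu_2,\dots$, and use the differences $g(\mu_j,Z)-g(\mu_1,Z)$, $j\le k$, as control variates. The usual regression estimator is asymptotically normal, with the least variance among combinations of these $k$ drifts [4, Section 4.1]. This variance decreases to $\sigma_\infty^2$, because rational drifts span $\mathcal S$ by weak continuity.

**Remark 4.3.** Both extremes occur. For $G(z)=e^{-z^2}$ we have $\sigma_\infty^2=0<\sigma_1^2$. Now take $G(z)=1-a\cos2z$, with $a=e^2/\cosh4<1$. Then $F(w)=1-ae^{-2}\cos2w$ vanishes at $\pm2i$. By (5), every $g(\mu,\cdot)$ is orthogonal to $\cos2z=(1-G)/a$. Thus every combination satisfies $\mathbb E[uG]=V=\mathbb E[G^2]$, and none improves on crude Monte Carlo.

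**Proof of Theorem 2.** Since $G$ is real, $\nu(\bar w)=\nu(w)$. Hence $u$ is orthogonal to $\mathcal N_t$ if and only if $Bu$ vanishes to order at least $\nu(w)$ at $tw$, for every zero $w$ of $F$.

This is equivalent to saying that $f=Bu(t\,\cdot)$ is a multiple of $F$. Indeed, the condition on the orders makes $f/F$ holomorphic near the regular points of the zero set. The remaining points form an analytic set of codimension at least two, which is removable.

Applying (4) to $B(\mathcal N_t^\perp)$, we obtain
$$\delta(t)^{-2}=\inf\Big\{\sum_\alpha\alpha!\,|f_\alpha|^2t^{-2|\alpha|}:\ f\text{ is a multiple of }F,\ f(0)=1\Big\}.\tag{12}$$
This shows that $\delta$ is nondecreasing, and gives the inequality of the theorem.

For a fixed $f$, the infimum of the sum over $t<1$ is $\|f\|^2$ if $f$ is subcritical, and $+\infty$ otherwise. Exchanging the two infima,
$$\lim_{t\uparrow1}\delta(t)^{-2}=\inf\{\|f\|^2:f\in\mathcal E,\ f(0)=1\}.$$
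By Theorem 1 and (4), the right-hand side is $1/(1-\kappa)$. The formula follows from (6).

For $m=1$, Hou and Zhao [8] prove that the polynomial multiples of a nonzero subcritical function are dense among all its entire multiples in $\mathcal F$. Applied to $D$, together with Lemma 1, this shows that $\mathcal S$ is the space of all multiples of $F$ in $\mathcal F$. Then (12) gives $\delta(1)^{-2}=1/(1-\kappa)$. □

**Proof of Theorem 3.** *(1)* If $F(w)=0$, projection on the single function $e^{w\cdot z}$ gives
$$\delta(1)^2\le1-\frac{|\mathbb Ee^{w\cdot Z}|^2}{\mathbb E|e^{w\cdot Z}|^2}=1-e^{-|w|^2}.$$
The bound follows from Theorem 2.

*(3)* By (1), $\sigma_\infty^2=0$ implies that $F$ has no zero. Conversely, if $F$ has no zero, then $\delta\equiv1$ and $\sigma_\infty^2=0$.

Suppose that $F$ has no zero. Then $\log M$ is entire, and its real part is at most $C(1+|w|^2)$. It is therefore a polynomial of degree at most two. The probability density $G\varphi/V$ thus has a Gaussian characteristic function, so that $G=e^q$. Conversely, for $G=e^q$ the function $M$ is an exponential and has no zero.

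*(2)* We may assume $\rho<\infty$. Put $\eta=1-\theta$ and $h=\log|D|^2$. By Lemma 1,
$$h(0)=0,\qquad h\le2\log\Gamma+\theta|w|^2,$$
and $h$ is pluriharmonic for $|w|<\rho$.

Suppose that $\sqrt{\log(e\Gamma)}\le r\le\rho/4$. The function $18r^2-h$ is nonnegative on the ball of radius $4r$. Harnack's inequality on complex lines through the origin gives $|h|\le36r^2$ on the ball of radius $2r$. The gradient estimate for harmonic functions on discs then yields
$$|h(w)|\le C_0|w|^2,\qquad|\nabla h(w)|\le C_0|w|\qquad\text{for }\sqrt{\log(e\Gamma)}\le|w|\le\rho/4,\tag{13}$$
with an absolute constant $C_0$.

Given $\gamma>0$, there are $r_0=r_0(\gamma)\in(0,1/4)$ and a smooth function $\omega_0:\mathbb R\to[0,1]$ such that:

- $\omega_0=1$ on $(-\infty,\log r_0]$ and $\omega_0=0$ on $[-\log4,\infty)$;
- $|\omega_0'|\le\gamma$ and $|\omega_0''|\le\gamma$.

Let $\omega(w)=\omega_0(\log(|w|/\rho))$, and assume that $r_0^2\rho^2\ge\log(e\Gamma)$. By (13) and the pluriharmonicity of $h$, the Levi form of $\omega h$ is bounded by an absolute constant times $\gamma$. We fix $\gamma$, depending only on $p$, so that this bound is at most $\eta/4$. The smooth weight
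$$\psi=\frac\eta2|w|^2-\omega h$$
then has Levi form at least $\eta/4$. Moreover,
$$\psi+h=\frac\eta2|w|^2\quad\text{for }|w|\le r_0\rho,\qquad\psi+h\le\Big(1-\frac\eta2\Big)|w|^2+2\log\Gamma\quad\text{everywhere}.\tag{14}$$

Let $R=r_0\rho/2$. Theorem 6 and the first part of (14) give a solution of $\bar\partial v=\bar\partial(\chi_R/D)$ with
$$\int|v|^2e^{-\psi}\,dw\le\frac8\eta\int|\bar\partial\chi_R|^2e^{-\eta|w|^2/2}\,dw\le Ce^{-\eta R^2/4}.$$
The function $f=\chi_R-Dv=D(\chi_R/D-v)$ is a multiple of $F$. By the second part of (14),
$$\int|Dv|^2e^{-(1-\eta/2)|w|^2}\,dw\le C\Gamma^2e^{-\eta R^2/4}.$$
Hence $f$ is subcritical, and $f\in\mathcal S$ by Theorem 1. Therefore
$$\kappa\le\|1-f\|^2\le2\|1-\chi_R\|^2+2\|Dv\|^2\le C\Gamma^2e^{-\eta r_0^2\rho^2/16}.$$
Take $c=\eta r_0^2/32$. If $\rho^2/\log(e\Gamma)$ exceeds a constant depending on $p$ and $m$, then $\kappa\le\frac12e^{-c\rho^2}$. We conclude by (6). □

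## 5 Examples

### 5.1 Options out of the money

We use a small noise scaling, as in [5]. Let $\ell:\mathbb R^m\to\mathbb R$ be of class $C^1$, with
$$|\nabla\ell(z)|\le Ce^{C|z|},\qquad\ell(0)<0,\qquad O=\{\ell>0\}\ne\emptyset.$$
For $k\in\{0,1\}$ put $\Psi=\ell^k\mathbf 1_O$, and consider the payoff
$$G(z)=\Psi(\varepsilon z),\qquad\varepsilon\to0.$$
The case $k=0$ is a digital option. The case $k=1$ includes Asian and basket calls and puts in the Black-Scholes model, when the volatilities are multiplied by $\varepsilon$ and the drifts of the log-prices are held fixed.

Let $d=\operatorname{dist}(0,O)>0$. A *nearest point* is a point of $\overline O$ of norm $d$.

**Theorem 4.** *As $\varepsilon\to0$, the following statements hold.*

*(1) If $\nabla\ell\neq0$ at some nearest point, then $\sigma_\infty^2\ge V^{4+o(1)}$.*

*(2) Let $\ell(z)=z_1-d$ and $b=d/\varepsilon$. There is a real constant $a_k$, depending only on $k$, such that*
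$$\sigma_\infty^2=V^2\exp\big(-b^2-2a_kb+o(b)\big)=V^{4+o(1)}.$$

*(3) If there are two nearest points at distance $L>0$ from each other, then*
$$\liminf_{\varepsilon\to0}\ \varepsilon^2\log\frac{\sigma_\infty^2}{V^2}\ge\Big(\frac{L^2}{32d}\Big)^2.$$

**Remark 5.1.** In case (2) with $k=0$, we have $\mathbb E[g(\mu,Z)^2]=e^{\mu^2}\mathbb P(Z_1>b+\mu)$ for a drift $\mu$ along the first axis. This gives the classical estimate $\sigma_1^2\sim\sqrt{\pi/2}\,bV^2$. Combining drifts therefore doubles the exponent of $V$.

**Remark 5.2.** Case (3) occurs for a call on a basket of $m\ge2$ independent identical assets, with $\ell(z)=\frac1m\sum e^{z_i}-K$, as soon as $\sqrt m\log K>\log(mK)$. Indeed, the point $(\log(mK),0,\dots,0)$ of $O$ is then closer to the origin than every diagonal point of $\overline O$. Permuting the coordinates of a nearest point gives a second one.

**Proof of Theorem 4.** For every real $x$, Laplace's estimate reads
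$$\varepsilon^2\log F(x/\varepsilon)=\varepsilon^2\log\mathbb E[\Psi(x+\varepsilon Z)]\longrightarrow-\tfrac12\operatorname{dist}(x,O)^2.\tag{15}$$
For the lower bound, restrict the expectation to a small closed ball in $O$. For the upper bound, use Hölder's inequality and the Gaussian tail. In particular $\varepsilon^2\log V\to-d^2/2$.

Let $\Phi_k$ be the price function of the one-dimensional payoff $z^k\mathbf 1_{z>0}$:
$$\Phi_k(\zeta)=\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}}\int_0^\infty x^ke^{-x^2/2+\zeta x}\,dx.$$
It has a zero, by the proof of Theorem 3(3).

*(1)* Let $z_0$ be the nearest point in question, and let $e=\nabla\ell(z_0)/|\nabla\ell(z_0)|$. By dominated convergence, locally uniformly in $\zeta\in\mathbb C$,
$$\varepsilon^{-k}F(z_0/\varepsilon+\zeta e)=\mathbb E\big[\varepsilon^{-k}\Psi(z_0+\varepsilon Z)e^{\zeta e\cdot Z-\zeta^2/2}\big]\longrightarrow|\nabla\ell(z_0)|^k\Phi_k(\zeta).$$
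Hurwitz's theorem gives $\rho\le d/\varepsilon+O(1)$. By Theorem 3(1), $\sigma_\infty^2\ge V^2e^{-\rho^2}\ge V^{4+o(1)}$.

*(2)* Here $F(w)=\varepsilon^k\Phi_k(w_1-b)$. Integration by parts shows that, uniformly in each left half-plane,
$$\int_0^\infty x^ke^{-x^2/2+\zeta x}\,dx=(-\zeta)^{-k-1}+O(|\zeta|^{-k-2}),\qquad|\zeta|\to\infty.\tag{16}$$
So each left half-plane contains only finitely many zeros of $\Phi_k$. Let $a_k$ be the least real part of a zero. Then $\rho^2\le b^2+2a_kb+O(1)$, and Theorem 3(1) gives the lower bound.

For the upper bound we work with functions of the first variable only. Put $D_k(\zeta)=\Phi_k(\zeta)e^{\zeta^2/4}$. We have
$$|D_k(\zeta)|\le(1+|\zeta|)e^{|\zeta|^2/4}.$$
By (16), $1/D_k$ has Gaussian decay in every closed vertical strip of finite width to the left of $a_k$. For $c<a_k$ and $\operatorname{Re}w\neq c$, define
$$J_c(w)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{-b\zeta}}{D_k(\zeta)(w-\zeta)}\,d\zeta.$$
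By Cauchy's theorem, $J_c(w)$ takes the same value $Q(w)$ for all $c<\min(a_k,\operatorname{Re}w)$. This defines an entire function $Q$. Let $h(w)=e^{-bw}-D_k(w)Q(w)$. The residue theorem gives
$$h(w)=e^{-bw}\mathbf 1_{\{\operatorname{Re}w>c\}}-D_k(w)J_c(w)\qquad(c<a_k,\ \operatorname{Re}w\ne c).$$

Fix $a<a'<a_k$. For each $w$, choose $c\in\{a,a'\}$ at distance at least $(a'-a)/2$ from $\operatorname{Re}w$. We obtain
$$|h(w)|\le Ce^{-ab}\big(1+|D_k(w)|\big),$$
with $C$ independent of $b$. Consequently the function
$$f(w)=1-e^{b(w-b)}h(w-b)=e^{b(w-b)}(D_kQ)(w-b)$$
belongs to $\mathcal E$. By Theorem 1 and a change of variable,
$$\kappa\le\|1-f\|^2=e^{-b^2}\|h\|^2\le Ce^{-b^2-2ab}.$$
Since $a<a_k$ is arbitrary, (6) gives the upper bound.

*(3)* Let $z'$ and $z''$ be the two nearest points, and let $e=(z'-z'')/L$. Consider the subharmonic function
$$W(\zeta)=\varepsilon^2\log\big|M(\zeta e/\varepsilon)/V\big|,$$
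and let $[W]_r$ be its mean on the circle $|\zeta|=r$.

If $u$ is a combination, then $Bu=FQ$ with $Q$ entire and $Q(0)=1$. On the circle $\{\zeta e/\varepsilon:|\zeta|=r\}$, the mean of $\log|Q|$ is nonnegative, and $\log|F|$ and $\log|M|$ have the same mean. By (3), it follows that
$$\varepsilon^2\log\big(1+\sigma_\infty^2/V^2\big)\ge2[W]_r-r^2.\tag{17}$$

For real $x$, (15) gives
$$W(x)\longrightarrow\tfrac12\big(x^2-\operatorname{dist}(xe,O)^2+d^2\big).$$
This limit is at least $\max(xe\cdot z',\,xe\cdot z'')$. It is at most $d|x|$ when $|x|\le d$.

Since $G\ge0$, we have $W(\zeta)\le W(\operatorname{Re}\zeta)$, and $W$ is convex on $\mathbb R$. Thus $W\le W^*:=\max(W(r),W(-r))$ on the disc of radius $r$. For $0<t<1$, put $\overline W=\frac12(W(tr)+W(-tr))$. The average of the Poisson kernels of this disc at $tr$ and $-tr$ is at least $(1-t^2)/(1+t^2)$. Hence
$$W^*-\overline W\ge\frac{1-t^2}{1+t^2}\big(W^*-[W]_r\big),$$
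which can be rewritten as
$$[W]_r\ge\frac{(1+t^2)\overline W-2t^2W^*}{1-t^2}.$$

Choose $t=L/(8d)$ and $r=L^2/(32d)$. Since $L\le2d$, we have $t<1$ and $r\le d$. In the limit, $\overline W\ge trL/2$ and $W^*\le dr$. Therefore
$$\liminf\,[W]_r\ge\frac{trL}2-2t^2dr=r^2,$$
and (17) completes the proof. □

### 5.2 The digital strangle

For the simplest event with two nearest points, the gain can be computed exactly.

**Theorem 5.** *Let $m=1$ and $G(z)=\mathbf 1_{\{|z|>b\}}$. Then $\sigma_1^2=\operatorname{Var}G(Z)=V(1-V)$, and*
$$\lim_{b\to\infty}\frac{\sigma_\infty^2}{\operatorname{Var}G(Z)}=\frac\pi4.$$

**Proof** The second moment in (2) is even and convex in $\mu$, so the best single drift is $0$. Recall that $V\sim2\varphi(b)/b$. Since $V^2=o(V)$, it suffices to study second moments.

*Lower bound.* Let $u=\sum a_jg(\mu_j,\cdot)$ be a combination, and put $Q(w)=\sum a_je^{-\mu_jw}$. By (5), $\mathbb E[u(Z)e^{wZ}]=M(w)Q(w)$. Plancherel's formula on the lines $\operatorname{Re}w=\pm b/2$ gives
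$$\sum_\pm\int|(MQ)(\pm\tfrac b2+iy)|^2\,dy=2\pi e^{b^2/2}\int u^2\varphi(z)\big(\varphi(z-b)+\varphi(z+b)\big)\,dz\le\frac{1+e^{-b^2/2}}{\varphi(b)}\,\mathbb E[u(Z)^2].\tag{18}$$

For $\operatorname{Re}w\le b/2$, one integration by parts gives, uniformly in $w$,
$$\int_b^\infty e^{wz}\varphi(z)\,dz=\varphi(b)\frac{e^{bw}}{b-w}\big(1+O(b^{-2})\big).$$
The function $M(w)$ is the sum of this integral at $w$ and at $-w$. Writing $w=b\zeta$ with $\zeta=\pm\frac12+it$, we obtain, uniformly in $t$,
$$|M(b\zeta)|^2=\frac{1+o(1)}{2\pi b^2|\zeta|^2}.$$

Now set
$$R(\zeta)=Q(b\zeta)\,\frac{\sin(\pi\zeta/2)}{\pi\zeta/2}.$$
On the two lines, $|\sin(\pi\zeta/2)|^2=\frac12\cosh\pi t$. The left-hand side of (18) is therefore
$$(1+o(1))\,\frac\pi{2b}\sum_\pm\int|R(\pm\tfrac12+it)|^2\frac{dt}{2\cosh\pi t},$$
where the $o(1)$ does not depend on $u$.

The measure appearing here is the harmonic measure at $0$ of the strip $|\operatorname{Re}\zeta|<1/2$. In this strip $\log|R|$ is subharmonic and at most $C(1+|t|)$, and $R(0)=1$. The mean of $\log|R|$ is thus nonnegative. By Jensen's inequality, the sum of the two integrals is at least $1$. Hence, uniformly in $u$,
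$$\mathbb E[u(Z)^2]\ge(1-o(1))\frac{\pi\varphi(b)}{2b}=(1-o(1))\frac\pi4V.$$

*Upper bound.* For fixed real $s$ and $s'$, the substitutions $z=\pm(b+t/b)$ give
$$\frac1V\,\mathbb E\big[g(s/b,Z)\,g(s'/b,Z)\big]\longrightarrow\frac12\big(e^{-\max(s,s')}+e^{\min(s,s')}\big).$$
Let $S$ be a symmetric random variable taking finitely many values, and let $S'$ be an independent copy. The combination $u=\sum_s\mathbb P(S=s)\,g(s/b,\cdot)$ satisfies
$$\mathbb E[u(Z)^2]/V\longrightarrow\mathbb E\,e^{\min(S,S')}.$$

For the logistic variable $S=\frac12\log\frac U{1-U}$, with $U$ uniform on $(0,1)$, we have
$$\mathbb E\,e^{\min(S,S')}=\int_0^12(1-x)\sqrt{\frac x{1-x}}\,dx=\frac\pi4.$$
Round this variable towards zero on finer and larger finite symmetric grids. Since $\mathbb Ee^{|S|}<\infty$, dominated convergence shows that finitely many drifts approach $\pi/4$ arbitrarily closely. □

## 6 Concluding remarks

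The variance $\sigma_1^2$ reached in [1] can be lowered by reusing each path, and Theorem 2 gives the exact limit of this improvement. For $m\ge2$ our formula contains a limit $t\uparrow1$, and we do not prove that it can be replaced by the value at $t=1$. The bounds and examples above do not depend on this point. The constants in Theorem 3(2) and Theorem 4(3) have not been optimized.

We have measured the variance per path, whereas a combination of $k$ drifts costs $k$ evaluations of the payoff. The lower bounds remain valid when this cost is counted. The upper bounds do not by themselves give a saving in computing time.

Finally, the weights are not allowed to depend on the current path. Sampling from a mixture of Gaussian laws, with the likelihood ratio of the whole mixture, lies outside our class. It gives the variance $V^{2+o(1)}$ for the strangle [14]. Theorem 5 shows that no choice of drifts and constant weights can replace it.

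## 7 Appendix

Let $\psi$ be a real function of class $C^2$ on $\mathbb C^m$. We say that its Levi form is at least $c$ if
$$\sum_{j,k}\frac{\partial^2\psi}{\partial w_j\,\partial\bar w_k}(w)\,\xi_j\bar\xi_k\ge c|\xi|^2\qquad\text{for all }w,\xi\in\mathbb C^m.$$
The following result is a special case of [7, Lemma 4.4.1].

**Theorem 6.** *Assume that the Levi form of $\psi$ is at least $c>0$. Let $\beta$ be a smooth $(0,1)$-form with compact support such that $\bar\partial\beta=0$. Then there is a function $v$ with $\bar\partial v=\beta$ and*
$$\int|v|^2e^{-\psi}\,dw\le\frac2c\int|\beta|^2e^{-\psi}\,dw.$$
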